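# Sandboxing Controllers for Networks of Stochastic Systems: Tight Bounds on Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large cyber-physical systems often consist of many subsystems that are driven by one unverified controller and must meet one bound on the probability of failure. A central history-based supervisor reads every subsystem at every time instant. We determine how much of this communication is necessary. The subsystems are finite Markov decision processes with independent dynamics. Their local supervisors share an ideal bus on which broadcasts are counted and silence is free. First, we characterize exactly the acceptance guarantees that $m$ broadcasts can provide uniformly over all network sizes and horizons. They are those of a random risk budget whose law is a scale mixture of Erlang distributions of order $m$. Second, consider $n\ge2$ subsystems, a logarithmic risk budget of at most $1$, and a sufficiently small $\varepsilon$. Accepting, with probability $1-\varepsilon$, each safe path that uses at most a fraction $1-\varepsilon$ of the budget takes
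$$\Theta\Big(\min\Big\{\frac{L}{\varepsilon^2},\ n+\frac{nL}{\ln(2+n/L)}\Big\}\Big),\qquad L=\ln\frac4\varepsilon,$$
broadcasts in the worst case. The lower bounds allow unbounded messages, shared randomness and a common clock.

## 1. Introduction

Cyber-physical systems increasingly rely on controllers that are too complex to verify. The Safe-visor architecture of Zhong, Zamani and Caccamo [1] places such a controller in a sandbox. A Safety Advisor offers the safest input, and a Supervisor decides whether the proposed input may be applied instead. The goal is to keep the probability of reaching the unsafe set within $H$ steps at most $\rho$.

The History-based Supervisor of [1] bases its decision on a single running product over the past. For one room or one road cell, as in the case studies of [1], this product is cheap to maintain. In a network of $n$ subsystems, its factors arise in $n$ different places, and collecting them takes $nH$ messages. Splitting the tolerable risk evenly avoids communication, but it blocks a controller that needs more than a $1/n$ share in one place.

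In this paper, we determine the best trade-off for subsystems with independent dynamics and an ideal broadcast bus.

1. Theorem 3.6 gives a necessary and sufficient condition for an acceptance guarantee to be achievable on all networks with $m$ broadcasts. Counting random Poisson reports achieves every such guarantee. In the worst case over networks, nothing is gained from polling, long messages or information encoded in silence.
2. Theorem 3.8 gives the number of broadcasts for each $n\ge2$, up to absolute constants, for budgets at most $1$ and small loss $\varepsilon$.

Both lower bounds are proved on networks where the acceptance test of [1] is sound and coincides with our benchmark. They therefore limit every distributed implementation of that test on such a bus.

### Related Work

The Safe-visor architecture was extended to automata specifications in [2], where compositional abstractions are named as a future direction. Heck et al. [3] show that a probabilistic shield cannot in general be both safe and maximally permissive. They account for risk by comparing each action with a safest one, and our cost is a multiplicative form of that comparison. These works use a single supervisor. The communication that several agents need to enforce a safety specification is studied in [4, 5]. Our question concerns the sharing of a probabilistic budget.

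The closest work is distributed threshold monitoring. Cormode, Muthukrishnan and Yi [6] detect when a sum over $n$ sites reaches a threshold, with relative error $\varepsilon$. They use $O(n\log(1/\varepsilon))$ messages deterministically, or $O(\varepsilon^{-2}\log(1/\delta))$ messages with error probability $\delta$. Our protocols adapt their random reports and shrinking rounds. Huang, Yi and Zhang [7] prove lower bounds for continuous count tracking by a reduction to sampling (see also [8]). Our lower bound of order $\min\{n,L/\varepsilon^2\}$ follows that approach.

A sandbox must in addition control how far the threshold is exceeded, against an adaptive controller. To our knowledge, the resulting term $nL/\ln(2+n/L)$ and the exact characterization are new. The characterization is reminiscent of the extremality of the Erlang law among phase-type laws [9]. Our protocols can be time-varying and have unbounded memory, so we instead use the classical statistical device of an almost scale-invariant prior.

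Section 2 describes the model, Section 3 presents the supervisors and the results, and Section 4 gives an example. Section 5 concludes, and the main proofs are in the appendices.

## 2. Problem Formulation

### 2.1. Preliminaries

Let $\Gamma_m$ be the position of the $m$-th point of a unit-rate Poisson process. It has the Erlang density $z^{m-1}e^{-z}/(m-1)!$, and $\mathbb Ee^{-\theta\Gamma_m}=(1+\theta)^{-m}$ for $\theta>-1$. For $0<\eta\le1$,
$$\mathbb P\big(\Gamma_m\le(1-\eta)m\big)\le e^{-m\eta^2/2},\tag{2.1}$$
$$\mathbb E\big(\Gamma_m-(1+\eta)m\big)^+\le m\,e^{-m\eta^2/4}\quad\text{if }m\eta\ge1.\tag{2.2}$$
The first is Chernoff's bound. The second follows from $x^+\le e^{tx}/(et)$ with $t=\eta/(1+\eta)$, and $\eta-\ln(1+\eta)\ge\eta^2/4$.

We also use the chain rule and the data-processing inequality for relative entropy. For Bernoulli laws,
$$p'\ln(1/p)-\ln2\le \mathrm{kl}(p',p)\le\frac{(p'-p)^2}{p(1-p)}.\tag{2.3}$$

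### 2.2. Notations

We write $\overline{0,k}=\{0,\dots,k\}$ and $x^+=\max\{x,0\}$. A Poisson variable with mean $\mu$ is denoted by $\mathrm{Poi}(\mu)$. Throughout, $L=\ln(4/\varepsilon)$.

### 2.3. Model Description and Problem Formulation

**Definition 2.1.** (Network) A network consists of $n$ finite Markov decision processes $(X_i,U_i,T_i)$ with given initial states, a horizon $H$, and a tolerance $\rho\in(0,1)$. Each $X_i$ contains an absorbing unsafe state $\phi_i$. Given the current states and applied inputs, the subsystems move independently. A path is *safe* if its transitions have positive probability and it contains no unsafe state up to time $H$.

At each time $t\in\overline{0,H-1}$, the unverified controller proposes an input for every subsystem. It may be randomized and may observe all states, past inputs and past broadcasts.

**Definition 2.2.** (Distributed Safe-visor) Each subsystem has a local supervisor. It observes its own states and proposals, the time, the bus, and private and shared random coins. After the proposals at time $t$, the bus cycles through the supervisors a fixed finite number of times. In its slot, a supervisor either stays silent or broadcasts an arbitrary message. Each supervisor then applies its proposal or its advisory input (Section 3.1). A *rejection* occurs when the applied input differs from the proposal.

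A Safe-visor is *sound* if the path is safe with probability at least $1-\rho$ for every controller. It *uses $m$ broadcasts* if no run contains more than $m$ in total. A safe path *passes* if no rejection occurs when the supervisors are shown its states and receive its inputs as proposals. Passing is an event over the supervisors' coins.

We ask which paths a sound Safe-visor can let pass with a given number of broadcasts.

## 3. Design of Distributed Safe-visor

### 3.1. Safety Advisor

Each subsystem uses its optimal safety controller, as in [1]. Let $W^i_H$ be the indicator of $X_i\setminus\{\phi_i\}$, and
$$Q^i_t(x,u)=\sum_yT_i(y|x,u)W^i_{t+1}(y),\qquad W^i_t(x)=\max_uQ^i_t(x,u).$$
The advisory input attains the maximum. The *cost* of input $u$ is $\ln\big(W^i_t(x)/Q^i_t(x,u)\big)\in[0,\infty]$, taken as $0$ if $W_t^i(x)=0$. It can be computed locally, and advisory inputs cost nothing.

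Let $C$ be the total cost of all applied inputs. With $w=\prod_iW_0^i(x_i(0))$, the *budget* is
$$b=\ln\frac{w}{1-\rho}.$$
We assume $b>0$. Note that $b\le1$ whenever $\rho\le1-1/e$.

Let $\hat{\mathbb P}$ be the law of the closed loop when each kernel is replaced by its Doob transform
$$\hat T_{i,t}(y|x,u)=T_i(y|x,u)\,W^i_{t+1}(y)/Q^i_t(x,u).$$
The kernel is left unchanged where $Q^i_t=0$.

**Lemma 3.1.** *For every controller and Safe-visor, $\mathbb P(\text{safe})=w\,\hat{\mathbb E}e^{-C}$. Hence a Safe-visor is sound if and only if $\hat{\mathbb E}e^{-C}\ge e^{-b}$ for every controller. In particular, $\hat{\mathbb E}C\le b$ suffices.*

*Proof.* Fix the coins of the controller and the supervisors. Along a safe path, all values of $W$ and $Q$ are positive. The ratio of its probabilities under $\mathbb P$ and $\hat{\mathbb P}$ is $\prod_{i,t}Q^i_t/W^i_{t+1}=we^{-C}$. Conversely, consider a path with finite cost and positive $\hat{\mathbb P}$-probability. By induction on $t$, it has $W^i_t>0$ throughout, so it is safe. Sum over paths and average over coins. The last claim is Jensen's inequality. ∎

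A central supervisor can thus let every safe path of cost at most $b$ pass. We measure distributed supervisors on the same scale.

**Definition 3.2.** (Profile and loss) A Safe-visor has *profile* $G:(0,\infty)\to[0,1]$ if, for all $c>0$, every safe path of cost at most $c$ passes with probability at least $G(c)$. It has *loss* $\varepsilon$ if every safe path of cost at most $c^*=(1-\varepsilon)b$ passes with probability at least $1-\varepsilon$.

**Remark 3.3.** If $W\equiv1$ on safe states, the condition $C\le b$ is exactly the test of [1, Definition 3.3]. In general the two differ, and we do not use [1, Theorem 3.4], which fails as stated.

To see this, take $H=2$ and $\rho=1/2$. Let the initial state move to $\phi$, $x$ or $y$ with probability $1/3$ each. From $x$, failure has probability $1/2$. From $y$, it has probability $0$ or $1/4$, depending on the input. The test of [1] accepts the risky input at $y$ because $\frac23\cdot\frac34\ge\frac12$. The resulting risk is $7/12>\rho$.

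### 3.2. Supervisor

Both supervisors below examine the proposals in order of time and then of subsystem. Each proposal generates a number of *ticks*, which is broadcast if it is positive. To *shut down* means to stay silent and use advisory inputs from the current proposal on.

**Definition 3.4.** (Counting Supervisor) The parameters are $m\ge1$ and a shared random scale $\vartheta\in[0,\infty]$. A proposal of cost $a$ generates $\mathrm{Poi}(a/\vartheta)$ ticks, drawn with fresh coins. There are no ticks if $a=0$ or $\vartheta=\infty$. Otherwise, an infinite mean gives infinitely many ticks. Proposals are accepted until the total number of ticks reaches $m$, at which point the supervisors shut down.

When $n$ is small, it is better to collect exact totals from time to time.

**Definition 3.5.** (Auditing Supervisor) The execution is divided into at most $J$ rounds. A round starts with a publicly known accepted cost $A\le c^*$ and has *slack* $s=(1-\varepsilon/2)b-A$.

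- If $n\ge36L$, a proposal of cost $a$ generates $\mathrm{Poi}\big((1+\eta)na/s\big)$ ticks, where $\eta=2\sqrt{L/n}$. Set $q=3\sqrt{L/n}$.
- If $n<36L$, a supervisor whose proposals in this round have total cost $y$ has generated $\lfloor2ny/s\rfloor$ ticks. Set $q=1/2$.

Let $J=\lceil2L/\ln(1/q)\rceil$. Proposals are accepted until the round has at least $n$ ticks. Then every supervisor broadcasts its total cost, including the pending proposal if it holds it. If the sum is at most $c^*$ and this is not round $J$, the proposal is accepted and a new round starts. Otherwise the supervisors shut down.

### 3.3. Limits of Communication

The next theorem shows that the Counting Supervisor cannot be improved uniformly over networks.

**Theorem 3.6.** *Fix $b>0$, $m\ge1$ and $G:(0,\infty)\to[0,1]$. The following are equivalent.*

*(i) Every network with budget $b$, of any size and horizon, has a sound Safe-visor with profile $G$ that uses $m$ broadcasts.*

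*(ii) There is a random variable $\vartheta\in[0,\infty]$, independent of $\Gamma_m$, such that*
$$\mathbb E(1+\vartheta)^{-m}\ge e^{-b}\qquad\text{and}\qquad G(c)\le\mathbb P(\vartheta\Gamma_m>c)\quad\text{for all }c>0.$$

*Under (ii), the Counting Supervisor achieves (i).*

**Corollary 3.7.** *Let $0<c<b\le1$. Let $\delta_m$ be the least $\delta$ such that every network with budget $b$ has a sound Safe-visor, using $m$ broadcasts, that passes each safe path of cost at most $c$ with probability at least $1-\delta$. If $c\le b/e$, or if $m$ is sufficiently large in terms of $c/b$, then*
$$\delta_m=\mathbb P\Big(\mathrm{Poi}\Big(\frac{c}{e^{b/m}-1}\Big)\ge m\Big).$$

The converse in Theorem 3.6 uses very large networks. For a fixed size, let $M(n,\varepsilon,b)$ be the least $m$ such that every network of $n$ subsystems with budget $b$, and any horizon, has a sound Safe-visor with loss $\varepsilon$ that uses $m$ broadcasts.

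**Theorem 3.8.** *There is an absolute constant $\varepsilon_0>0$ such that, for all $n\ge2$, $0<b\le1$ and $0<\varepsilon\le\varepsilon_0$,*
$$M(n,\varepsilon,b)=\Theta\Big(\min\Big\{\frac L{\varepsilon^2},\ n+\frac{nL}{\ln(2+n/L)}\Big\}\Big),$$
*with absolute implied constants.*

The proofs are given in Sections 6 and 7.

## 4. Case Study

Consider thermally separate rooms, each modelled by a finite Markov decision process, under one unverified controller. Suppose that their budget is $b=0.01$ and that we wish to pass safe paths of cost at most $b/3$. Evaluating Corollary 3.7 gives the following rounded values.

| Broadcasts in the whole run | 1 | 5 | 10 | 20 |
|---|---|---|---|---|
| Rejection probability $\delta_m$ | $0.28$ | $0.027$ | $2.3\times10^{-3}$ | $2.3\times10^{-5}$ |

These guarantees hold for any number of rooms and any horizon with this budget. No entry can be improved by a design that applies to all such networks. For comparison, reading $1000$ rooms over the $40$ steps used in [1] takes $40{,}000$ messages.

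## 5. Conclusion and Future Work

We determined the communication needed to share one risk budget among subsystems with independent dynamics. The answer is exact in the worst case over network sizes. For each size $n\ge2$, it is tight up to constants when $b\le1$ and the loss is small. Our guarantees concern finite models and an ideal bus. Coupled dynamics, abstraction errors, and lost or delayed messages remain to be treated.

## 6. Appendix: Proofs of Theorem 3.6 and Corollary 3.7

In both appendices, closed-loop probabilities are taken under $\hat{\mathbb P}$, and we omit the hat.

### Proof that (ii) implies (i)

Given $\vartheta\in(0,\infty)$, lay the costs of successive proposals end to end on a half-line carrying a Poisson process of rate $1/\vartheta$. Let the ticks of a proposal be the points in its interval. Each interval is chosen before its points are revealed. By the strong Markov property, this construction gives the correct law even for an adaptive controller.

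The $m$-th point lies at $\vartheta\Gamma_m$, so $C\le\vartheta\Gamma_m$. A path of cost at most $c$ passes if $\vartheta\Gamma_m>c$. Both statements also hold for $\vartheta\in\{0,\infty\}$. Lemma 3.1 gives soundness. Every broadcast carries a tick, so there are at most $m$. ∎

### The networks for the lower bounds

A *cell* has one safe state and finitely many inputs $a\ge0$, including $0$. Input $a$ causes failure with probability $1-e^{-a}$, so its cost is $a$. A network of cells with $\rho=1-e^{-b}$ has budget $b$, and its states never change under $\hat{\mathbb P}$.

Our controllers draw all proposals in advance, independently of the supervisors' coins. The profile also applies to any initial segment of the proposals, because the segment can be extended by zeros.

### Proof that (i) implies (ii)

The controller will spend at a rate $\lambda$ that the supervisors do not know. We show that $m$ broadcasts leave an Erlang-distributed uncertainty about this rate.

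Let $K\to\infty$ through the integers, with $m$ and $b$ fixed, and put
$$H=K^{K+2},\qquad a=H^{-4},\qquad n=H^{12}.$$
Take $n$ cells with inputs $\{0,a\}$ and a Safe-visor as in (i).

For $0<\lambda\le1$, give the cells independent *types*. A cell has type $t\in\overline{0,H-1}$ with probability $\lambda/(an)$ for each $t$, and type $\emptyset$ otherwise. Type $t$ proposes $a$ at time $t$. All other proposals are $0$. A cell has type $\emptyset$ with probability at least $1-H^{-7}$.

Our controller draws $\ln\lambda$ uniformly subject to $K^{-K-1}\le\lambda\le K^{-1}$. In this range, $\lambda H\ge K$.

**Step 1: transcripts.** Include all the supervisors' coins in the transcript of the bus. Each action of a supervisor is determined by its type and the preceding transcript. Hence the type vectors consistent with a transcript form a product $\prod_i\Xi_i$. Given $\lambda$ and the transcript, the types are independent, each conditioned on $\Xi_i$.

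Let $\nu$ be the number of cells with $\emptyset\notin\Xi_i$. Call a slot *critical* if its owner still has $\emptyset\in\Xi_i$ and would broadcast if its type were $\emptyset$. A cell loses $\emptyset$ only by broadcasting or by staying silent in a critical slot.

Each critical slot is silent with conditional probability at most $H^{-7}$. The first silent one, if any, is among the first $m+1$ critical slots. Thus $\nu\le m$ throughout the run, except with probability at most $(m+1)H^{-7}$.

**Step 2: a public stopping time.** At the end of time $t$, let $D_t$ be the set of cells for which type $t$ is consistent with the transcript and would have its proposal $a$ rejected. This set is determined by the transcript. Let $\tau$ be the first $t$ with $|D_t|\ge nH^{-2}$, or $H$ if there is none. Stop the transcript at the end of time $\min\{\tau,H-1\}$, and put $B=\lambda\tau$.

Condition on $\lambda$ and the stopped transcript. If $\tau<H$, each cell in $D_\tau$ has type $\tau$ with probability at least $\lambda/(an)$. A rejection therefore occurs at time $\tau$, except with probability at most $e^{-\lambda H^2}=o(1)$.

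A cell with $\emptyset\in\Xi_i$ has any given type $t$ with probability at most $2\lambda/(an)$. So, if $\nu\le m$, the expected cost rejected before time $\tau$ is at most
$$a\Big(m+H\cdot nH^{-2}\cdot\frac{2\lambda}{an}\Big)=am+\frac{2\lambda}H=o(1).$$

Given only $\lambda$, the cost proposed before time $t$ has mean $\lambda t$ and variance at most $H^{-3}$. By Chebyshev's inequality and a union bound, it is within $1/K$ of $\lambda t$ for all $t$ with probability $1-o(1)$. Consequently $C\ge B-o(1)$ with probability $1-o(1)$, and soundness gives
$$\mathbb Ee^{-B}\ge e^{-b}-o(1).\tag{6.1}$$

Now fix $0<c'<c$. With probability $1-o(1)$, the proposals at times $t\le c'/\lambda$ cost at most $c$ in total. They are therefore all accepted with probability at least $G(c)-o(1)$. For large $K$, the event $B\le c'$ implies $\tau\le c'/\lambda<H$. Since a rejection then occurs at time $\tau$ up to probability $o(1)$,
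$$\mathbb P(B>c')\ge G(c)-o(1).\tag{6.2}$$

**Step 3: the likelihood.** For a cell with $\emptyset\in\Xi_i$, let $e_i\le H$ be its number of excluded types. Put $S_0=\sum_ie_i/(an)$, summing over these cells. As a function of $\lambda\in(0,1]$, the likelihood of the stopped transcript is proportional to
$$\lambda^\nu\prod_{i:\,\emptyset\in\Xi_i}\Big(1-\frac{\lambda e_i}{an}\Big)=\lambda^\nu e^{-\lambda S_0}\big(1+O(H^{-2})\big).$$
The error is uniform because $\sum_i(\lambda e_i/(an))^2\le nH^{-14}=H^{-2}$.

On the event $\nu\le m$, obtain $S$ by adding to $S_0$ a further $m-\nu$ independent exponential variables of rate $\lambda$. Let $\mathcal O$ consist of the stopped transcript and $S$. With respect to a measure that does not depend on $\lambda$, its density on this event is
$$f_\lambda=\lambda^me^{-\lambda S}\big(1+O(H^{-2})\big).\tag{6.3}$$

Put $Z=\lambda S$. For large $K$, we have $f_\lambda\le3K^{-m}f_{K\lambda}$ where $Z<1/K$. Likewise, $f_\lambda\le2^{m+1}e^{-K/2}f_{\lambda/2}$ where $Z>K$. The densities $f_{K\lambda}$ and $f_{\lambda/2}$ each integrate to at most one. Hence, with probability $1-o(1)$, we have $\nu\le m$ and $Z\in[1/K,K]$.

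**Step 4: the posterior.** The prior density of $\lambda$ is proportional to $1/\lambda$. By (6.3), given $\mathcal O$ with $S>0$, the density of $Z$ is proportional to $z^{m-1}e^{-z}(1+O(H^{-2}))$ on the interval $I=[K^{-K-1}S,\ K^{-1}S]$.

With probability $1-4/K$, we have $K^{-K+1}\le\lambda\le K^{-3}$. Together with $Z\in[1/K,K]$, this implies $I\supseteq[1/K,K]$. The event that $\nu\le m$ and $I\supseteq[1/K,K]$ thus has probability $1-o(1)$, and it is determined by $\mathcal O$. On this event, the conditional law of $Z$ is within $o(1)$ of that of $\Gamma_m$ in total variation.

Set $\vartheta_K=\tau/S$ on this event and $\vartheta_K=0$ otherwise. Then $\vartheta_K$ is determined by $\mathcal O$, and $B=\vartheta_KZ$ on the event. So the law of $B$ is within $o(1)$ in total variation of that of $\vartheta_K\Gamma_m$, with independent factors.

Along a subsequence, $\vartheta_K$ converges in law to some $\vartheta$ on the compact space $[0,\infty]$. The functions $\theta\mapsto(1+\theta)^{-m}$ and $\theta\mapsto\mathbb P(\theta\Gamma_m>c')$ are continuous there. Thus (6.1) and (6.2) give $\mathbb E(1+\vartheta)^{-m}\ge e^{-b}$ and $G(c)\le\mathbb P(\vartheta\Gamma_m>c')$. Finally let $c'\uparrow c$, noting that $\vartheta\Gamma_m$ has no atoms in $(0,\infty)$. ∎

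### Proof of Corollary 3.7

For $r=1/\vartheta$, put $g=(r/(1+r))^m$ and $F=\mathbb P(\mathrm{Poi}(cr)\ge m)$. By Theorem 3.6, $\delta_m$ is the minimum of $\mathbb EF$ subject to $\mathbb Eg\ge e^{-b}$.

As a function of $g\in[0,1]$, $F$ has slope $c^m(1+r)^{m+1}e^{-cr}/m!$. It is therefore increasing, convex while $c(1+r)\le m+1$, and concave afterwards. The value $r_0=1/(e^{b/m}-1)\le m/b$ gives $g=e^{-b}$ and lies in the convex part.

The constant choice $r=r_0$ is optimal if the tangent there lies below $F$. By the shape of $F$, it suffices to check this at $g=1$. With $p_j=\mathbb P(\mathrm{Poi}(cr_0)=j)$, the condition reads
$$p_m\sum_{j=1}^me^{jb/m}\le\sum_{j=1}^mp_{m-j}.\tag{6.4}$$
If $c\le b/e$, then $cr_0\le m/e$. Using $m!\ge e(m/e)^m$, we get
$$\frac{p_{m-j}}{p_m}=\frac{m!}{(m-j)!\,(cr_0)^j}\ge\Big(\frac{(m!)^{1/m}}{m/e}\Big)^j\ge e^{j/m},$$
which proves (6.4). For any fixed $c/b<1$, (2.1) shows that the left side of (6.4) tends to $0$ and the right side to $1$ as $m\to\infty$. ∎

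## 7. Appendix: Proof of Theorem 3.8

### Upper bounds

Take the Counting Supervisor with $m=\lceil2L/\varepsilon^2\rceil$ and $\vartheta=b/m$. It is sound because $(1+b/m)^{-m}\ge e^{-b}$, and it has loss $\varepsilon$ by (2.1).

The Auditing Supervisor uses at most $2nJ=O\big(n+nL/\ln(2+n/L)\big)$ broadcasts. Let $s_j$ be the slack of round $j$, and let $s_j=0$ if that round does not start. Define $s_{J+1}$ as if one more round were allowed.

If $n<36L$, fewer than $n$ ticks imply that the round has cost less than $s_j$. At least $n$ ticks imply cost at least $s_j/2$. Hence $C\le b$ and $s_{j+1}\le qs_j$.

If $n\ge36L$, use a new Poisson process for each round, as in Section 6. Given $s_j$, its $n$-th point $B_j$ is distributed as $s_j\Gamma_n/((1+\eta)n)$. Since $s_{j+1}\le(s_j-B_j)^+$,
$$\mathbb E[s_{j+1}\mid s_j]\le(\eta+n^{-1/2})s_j\le qs_j,\qquad q\le\tfrac12.$$
Considering the last round that starts, we have $C\le(1-\varepsilon/2)b+\sum_{j\le J}(B_j-s_j)^+$. By (2.2),
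$$\mathbb EC\le(1-\varepsilon/2)b+e^{-L}\sum_j\mathbb Es_j\le(1-\varepsilon/2)b+2be^{-L}=b.$$

In both cases, Lemma 3.1 gives soundness. A path of cost at most $c^*$ fails to pass only if $s_{J+1}\ge\varepsilon b/2$. By Markov's inequality, this has probability at most $2q^J/\varepsilon\le\varepsilon$.

### Two lemmas

Fix a sound Safe-visor with loss $\varepsilon$ that uses $M$ broadcasts on a network of $n$ cells. The input sets contain the finitely many costs used below, and the horizon is long enough for the controllers below.

**Lemma 7.1.** *Suppose the proposals always have total cost $c^*+u$, where $0<u\le1$, and those up to some time have total cost exactly $c^*$. Then the probability $p$ that all proposals of positive cost are accepted satisfies $p\le12\varepsilon b/u$.*

*Proof.* We have $\mathbb P(C\ge c^*)\ge1-\varepsilon$ and $\mathbb P(C\ge c^*+u)\ge p$. Soundness gives
$$1-e^{-b}\ge(1-\varepsilon)(1-e^{-c^*})+pe^{-c^*}(1-e^{-u})\ge1-e^{-b}-2\varepsilon b+pu/6.\qquad∎$$

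A *phase with unit $u$* lasts $2n$ time steps and is specified by $n$ bits. If bit $i$ is one, cell $i$ proposes $u$ at steps $2i-1$ and $2i$ of the phase. All other proposals are zero. Put $h=\lfloor n/2\rfloor$. Under $\mathbb P_k$, the bits are uniform among vectors with $h+k$ ones, independently of the past.

Fix the coins and the past, and simulate the phase action by action, including each acceptance decision. Read a bit only when its two values would lead to different actions. Stop at the first rejection. This defines a decision tree.

Let $N$ be the number of bits read and $N'=\min\{N,\lceil n/6\rceil\}$. Let $Y$ be the number of broadcasts in the phase, plus one if the phase contains a rejection.

**Lemma 7.2.** *For $0\le k\le n/6$, we have $\mathbb E_kN'\le6\,\mathbb E_kY$. In particular, $\mathbb E_kY\le n/144$ implies $\mathbb P_k(N\ge n/6)\le1/4$.*

*Proof.* Before each of the first $\lceil n/6\rceil$ reads, at least $n/6$ ones and $n/6$ zeros remain unread. Each answer thus has conditional probability at least $1/6$. The two answers lead to different actions, so at least one causes a broadcast or a rejection. Sum over the reads and apply Markov's inequality. ∎

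### Lower bound from many phases

Let
$$k=\min\big\{\lfloor L/4\rfloor,\ \max\{1,\lfloor n/6\rfloor\}\big\},\qquad R=\Big\lfloor\frac{L}{2\ln(2n/k)}\Big\rfloor.$$
Starting from $\ell_0=c^*$, define
$$u_r=\frac{\ell_{r-1}}{2h+2k-1},\qquad \ell_r=(2k-1)u_r.$$
The controller runs $R$ phases with units $u_1,\dots,u_R$, each under $\mathbb P_0$. After phase $r$, its proposals have total cost $c^*-\ell_r$. Its path therefore passes with probability at least $1-\varepsilon$.

Since $\ell_r/\ell_{r-1}\ge k/(2n)$, for $r\le R$ and small $\varepsilon_0$ we have
$$u_r\ge\frac b{2k}\Big(\frac k{2n}\Big)^r\ge\frac{b\,e^{-L/2}}{2k}>24\cdot2^k\varepsilon b.\tag{7.1}$$

Suppose that some phase $r\le R$ has $\mathbb E_0Y\le n/144$. By Lemma 7.2, with probability at least $1/2$, there is no rejection up to the end of that phase and $N<n/6$.

Now draw phase $r$ under $\mathbb P_k$ instead, and propose zeros afterwards. Consider a leaf with $N<n/6$ at which $z$ zeros have been read. If $n<6$, then $N=0$ and its probability is unchanged. Otherwise $k\le n/6$. Reading a one has become more likely, so the probability of the leaf is multiplied by at least
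$$\prod_{j=0}^{z-1}\Big(1-\frac k{n-h-j}\Big)\ge\Big(1-\frac{3k}n\Big)^{n/6}\ge2^{-k}.$$
Here we used $1-x\ge4^{-x}$ on $[0,1/2]$.

All positive proposals of the modified controller are thus accepted with probability at least $2^{-k-1}$. Their total cost is $c^*+u_r$, and it is exactly $c^*$ before the last one. Lemma 7.1 gives $u_r\le24\cdot2^k\varepsilon b$, contradicting (7.1).

Every phase therefore has at least $n/144-\varepsilon\ge n/288$ broadcasts in expectation. Hence
$$M\ge nR/288.\tag{7.2}$$

### Lower bound from one phase

We next show that
$$M=\Omega\big(\min\{n,L/\varepsilon^2\}\big).\tag{7.3}$$
For $n$ below any fixed constant, this follows from (7.2) once $\varepsilon_0$ is small enough that $R\ge1$. So let $n$ be large, and now put $k=\lceil24\varepsilon n\rceil\le n/6$.

Run one phase with unit $c^*/(2h)$. Under $\mathbb P_0$, a rejection has probability at most $\varepsilon$. Under $\mathbb P_k$, the total cost exceeds $c^*$ by $kc^*/h\in[kb/n,1]$. By Lemma 7.1, a rejection then has probability at least $1/2$.

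If $M+1>n/144$, we are done. Otherwise, Lemma 7.2 shows that the event "a rejection occurs and $N<n/6$" has $\mathbb P_k$-probability at least $1/4$. This event is determined by the coins and the first $N'$ answers.

At each of these reads, the conditional probabilities of a one under $\mathbb P_k$ and $\mathbb P_0$ differ by at most $6k/(5n)$. The latter lies in $[1/6,5/6]$. By (2.3), the chain rule and data processing,
$$\frac14\ln\frac1\varepsilon-\ln2\le\frac{11k^2}{n^2}\,\mathbb E_kN'\le\frac{66k^2}{n^2}(M+1).$$
Since $n/k\ge\min\{n,1/(48\varepsilon)\}$, this proves (7.3).

### Combining the bounds

If $n>L/\varepsilon^2$, then (7.3) is the required lower bound. Otherwise, (7.2) and (7.3) give $M=\Omega(n(R+1))$. The value of $k$ that defines $R$ satisfies $\ln(2n/k)=O(\ln(2+n/L))$. Therefore
$$M=\Omega\Big(n+\frac{nL}{\ln(2+n/L)}\Big).\qquad∎$$

## References

[1] B. Zhong, M. Zamani, M. Caccamo. Sandboxing controllers for stochastic cyber-physical systems. arXiv:2109.11264.

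[2] B. Zhong, A. Lavaei, H. Cao, M. Zamani, M. Caccamo. Safe-visor architecture for sandboxing (AI-based) unverified controllers in stochastic cyber-physical systems. arXiv:2102.05490.

[3] L. Heck, F. Macák, R. Andriushchenko, M. Češka, S. Junges. Shields to guarantee probabilistic safety in MDPs. arXiv:2605.10888.

[4] E. S. Kim et al. Automatic generation of communication requirements for enforcing multi-agent safety. arXiv:1804.04345.

[5] O. Adalat, E. Hamel-De le Court, F. Belardinelli. Contract-enabled communication for safe multi-agent reinforcement learning. arXiv:2612.00538.

[6] G. Cormode, S. Muthukrishnan, K. Yi. Algorithms for distributed functional monitoring. *ACM Transactions on Algorithms* 7(2), 2011.

[7] Z. Huang, K. Yi, Q. Zhang. Randomized algorithms for tracking distributed count, frequencies, and ranks. *PODS*, 2012.

[8] D. P. Woodruff, Q. Zhang. Tight bounds for distributed functional monitoring. *STOC*, 2012.

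[9] D. Aldous, L. Shepp. The least variable phase type distribution is Erlang. *Stochastic Models* 3(3), 1987.
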